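\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\msx}{\mathsf{X}}
\newcommand{\msv}{\mathsf{V}}
\newcommand{\Pens}{\mathscr{P}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\nset}{\mathbb{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Wone}{\mathbf{W}_1}
\newcommand{\diam}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}[2]{\operatorname{KL}(#1|#2)}

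\title{The Uniform Stability Constant of the Multi-Marginal Iterative Proportional Fitting Procedure is Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two marginals, the iterates of the Iterative Proportional Fitting Procedure (Sinkhorn's algorithm) are Lipschitz functions of the marginals, uniformly in time, with a constant that is exponential in the size of the cost. We prove uniform stability in the 1-Wasserstein metric for any number of marginals, with a doubly exponential constant. We then show that the second exponential is necessary as soon as there are three marginals, even for the quadratic cost, although the limit of the algorithm is stable with a single exponential. It follows that no metric comparable to the Hilbert--Birkhoff metric within a single exponential factor makes the algorithm non-expansive.
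\end{abstract}

\section{Introduction}

Given distributions $\pi_1,\dots,\pi_m$ on $\rset^d$, the multi-marginal entropy-regularised Optimal Transport problem with quadratic cost is
\begin{equation}\label{eq:mot}
\inf_{\Pbb}\ \int \sum_{i<j}\|x_i-x_j\|^2\,\rmd\Pbb(x)+\eps\KL{\Pbb}{\pi_1\otimes\dots\otimes\pi_m},
\end{equation}
where $\Pbb$ ranges over the couplings of the $\pi_i$. For $\eps=0$ it is equivalent to the Wasserstein barycentre problem \citep{agueh}. For $\eps>0$, and for general costs, it is solved by the \emph{Iterative Proportional Fitting Procedure} (IPFP), which rescales the current measure to fit each marginal in turn \citep{benamou}. In practice the marginals are known only approximately and the algorithm is stopped after finitely many steps, so one needs to know how an error in the marginals affects the iterates.

For $m=2$ this was answered by \citet{ddd}. For a Lipschitz cost $c$ on compact spaces, every iterate is a Lipschitz function of the marginals in the Wasserstein metric $\Wone$. The constant does not depend on the iteration and is of order $\exp[O(\|c\|_\infty)]$, that is $\exp[O(1/\eps)]$ for \eqref{eq:mot}. The proof uses the contraction of IPFP in the Hilbert--Birkhoff metric, which ensures that an error made at one step is never amplified later.

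For $m\geq3$ the limit of the algorithm is well understood. \citet{carlierlaborde} prove well-posedness and smooth dependence on bounded densities. \citet{eckstein} show that the optimal coupling is H\"older continuous in the marginals for $\mathbf{W}_p$, and Lipschitz from $\mathbf{W}_\infty$ to $\Wone$. For smooth costs, \citet{ccl} show that the potentials are Lipschitz for $\mathbf{W}_2$, with a constant exponential in the oscillation of the cost; see also \citet{yao} for bridges with many marginals. Convergence of IPFP is due to \citet{dimarino}, and \citet{carlier} obtains a linear rate $1-\exp[-O(\|c\|_\infty)]$. For fixed $m$, these estimates have the same form as for two marginals. Both \citet{eckstein} and \citet{ccl} point out that the Hilbert--Birkhoff argument is unlikely to extend to $m\geq 3$. This leaves open whether the \emph{conclusion} of \citet{ddd} extends: are the iterates as stable as their limit? We know of no earlier result on this question.

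We show that they are not. The iterates remain Lipschitz in the marginals, uniformly in time, but for each $m\geq3$ the best constant is
\[
\exp\big[\exp[\Theta(\|c\|_\infty)]\big],
\]
whereas the constant for the limit is a single exponential. The lower bound holds for \eqref{eq:mot} on the unit ball of dimension $O(\log(1/\eps))$, with marginals having $O(1/\eps)$ atoms. In any sufficiently large fixed dimension $d$, the constant is still doubly exponential in $\eps^{-1+O(1/d)}$. The reason is that, before converging, IPFP can go through exponentially many cycles, each of which multiplies a perturbation by about $4/3$.

The upper bound combines the convergence argument of \citet{carlier} with differentiation of the iterates, which for two discrete marginals was studied by \citet{pauwels}. The lower bound borrows three ideas from other areas. Composing a sawtooth map with itself gives exponentially many oscillations, as in \citet{telgarsky} and, in spirit, \citet{klee}. An optimisation algorithm can be made to evaluate a circuit, as \citet{fearnley} do for the simplex method. Finally, products of oblique projections can expand, a familiar obstruction to Lipschitz continuity in the Skorokhod problem \citep{dupuis}. Our contribution is to realise these mechanisms in a single run of IPFP with a fixed quadratic cost.

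\section{Notation}

Let $(\msx_i,d_i)$, $1\leq i\leq m$, be compact metric spaces. Their product $\msx$ carries the sum of the metrics and has diameter $\diam$. The set of Borel probability measures on a space $\mathsf{Z}$ is $\Pens(\mathsf{Z})$, and $\Wone$ is the 1-Wasserstein distance on it. The $i$-th marginal of $\Pbb\in\Pens(\msx)$ is $\Pbb_i$. Given $\pi_i\in\Pens(\msx_i)$ we set $\pi=\bigotimes_j\pi_j$ and $\pi_{-i}=\bigotimes_{j\neq i}\pi_j$. We write $\Lip(F)$ for the Lipschitz constant of $F$, $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm on $\rset^3$, whose canonical basis is $e_1,e_2,e_3$, with $e_4=e_1$. For an integer $n$, $i(n)$ is the element of $\{1,\dots,m\}$ congruent to $n$ modulo $m$.

\section{Main results}

Let $c:\msx\to\rset$ be Lipschitz and let $\Pbb^0$ be the probability measure proportional to $\rme^{-c}\pi$. The IPFP sequence is defined for $n\geq1$ by
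\[
\Pbb^n=\operatorname*{arg\,min}\{\KL{\Pbb}{\Pbb^{n-1}}:\ \Pbb\in\Pens(\msx),\ \Pbb_{i(n)}=\pi_{i(n)}\}.
\]
A \emph{sweep} consists of $m$ consecutive steps fitting $\pi_1,\dots,\pi_m$. The Schr\"odinger bridge $\Pbb^\star$ is the minimiser of $\KL{\cdot}{\Pbb^0}$ among the couplings of the $\pi_i$. A hat denotes the same objects for a second family of marginals $\hat\pi_i$. Our first result is the uniform stability of IPFP.

\begin{theorem}\label{thm:upper}
For any $m\geq2$ there exists $b>0$, depending only on $m$, such that with $B=\exp[b(1+\|c\|_\infty)]$, for all $\pi_i,\hat\pi_i\in\Pens(\msx_i)$ and all $n\in\nset$,
\[
\Wone(\Pbb^n,\hat\Pbb^n)\leq B\,(1+\rme^{B-n/B})\,\{1+\Lip(c)\diam\}\sum_{i=1}^m\Wone(\pi_i,\hat\pi_i).
\]
\end{theorem}

The doubly exponential factor $\rme^B$ disappears as $n\to\infty$.

\begin{corollary}\label{cor:bridge}
With $B$ as above, $\Wone(\Pbb^\star,\hat\Pbb^\star)\leq B\{1+\Lip(c)\diam\}\sum_i\Wone(\pi_i,\hat\pi_i)$.
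\end{corollary}

For $m=2$ the factor $\rme^B$ can be removed for all $n$, by \citet{ddd}. Our main result is that this is impossible for $m\geq3$.

\begin{theorem}\label{thm:lower}
There exist an integer $d_0$ and, for each $m\geq3$, constants $b_1,b_2,\eps_0>0$ with the following property. Let $r\geq1$ and $d\geq d_0r$ be integers and $0<\eps\leq\eps_0$. Let each $\msx_i$ be the closed unit ball of $\rset^d$, and $c(x)=\eps^{-1}\sum_{i<j}\|x_i-x_j\|^2$. Then there exist marginals $\pi_i,\hat\pi_i$ with at most $b_2/\eps$ atoms, with $\hat\pi_i=\pi_i$ for $i\geq2$, and $n\leq\rme^{b_2/\eps}$ such that
\[
\Wone(\pi_1,\hat\pi_1)\leq\exp\big[-\exp[b_1\eps^{-r/(r+2)}]\big],\qquad \Wone(\Pbb^n,\hat\Pbb^n)\geq\rme^{-b_2/\eps}.
\]
\end{theorem}

Here $\|c\|_\infty$ and $\Lip(c)\diam$ are of order $1/\eps$. For $r\geq\log(1/\eps)$ we have $\eps^{-r/(r+2)}\geq\rme^{-2}/\eps$, so the uniform bound in Theorem~\ref{thm:upper} is optimal up to the value of $b$.

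The same example rules out an analogue of Birkhoff's theorem. A sweep acts on $m$-tuples of log-potentials, each defined on the support of its marginal and up to an additive constant. The Hilbert--Birkhoff distance $d_H$ between two such tuples is the sum of the oscillations of the $m$ differences.

\begin{corollary}\label{cor:birkhoff}
For the marginals $\pi_i$ constructed in Theorem~\ref{thm:lower}, suppose that a sweep is non-expansive for a metric $d'$ with $d_H\leq d'\leq\Lambda d_H$. Then $\Lambda\geq\exp[\exp[b_1\eps^{-r/(r+2)}]]$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} concerns a finite perturbation. It therefore also excludes uniform H\"older estimates with any fixed exponent and a constant $\exp[\eps^{-O(1)}]$. It is a worst-case statement about constants: the discrepancy that it produces is itself exponentially small, and the construction uses the cyclic order of the updates. We do not know whether the exponent $r/(r+2)$ is optimal in fixed dimension, or what happens for $d<d_0$.
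\end{remark}

\section{Proof}

There are five parts. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and is independent of the construction that follows. Section~\ref{sec:table} describes a finite three-way table made of a clock, a circuit and a register. In Section~\ref{sec:circuit} we show that, under IPFP, the circuit turns the slow drift of the clock into exponentially many cycles of four control signals. In Section~\ref{sec:register} we show that each cycle amplifies a perturbation stored in the register. Section~\ref{sec:embed} realises the table with the quadratic cost.

\subsection{Linearisation and the upper bound}\label{sec:upper}

In this section $B$ denotes a quantity of the form $\exp[b(1+\|c\|_\infty)]$, where $b$ depends only on $m$ and may increase from one occurrence to the next. The density of $\Pbb^n$ w.r.t.\ $\pi$ is $\rho_n=\exp[\sum_i\varphi^n_i(x_i)-c]$, where the $\varphi_i^0$ are constant and step $n$ modifies only $\varphi_{i(n)}$, so that
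\begin{equation}\label{eq:fit}
\textstyle\int\rho_n\,\rmd\pi_{-i(n)}=1\quad\text{everywhere on }\msx_{i(n)}.
\end{equation}
For bounded costs, $\Pbb^\star$ has a density $\rho_\star$ of the same form, with bounded potentials, which satisfies \eqref{eq:fit} for all $m$ indices \citep{carlierlaborde,dimarino}. Each potential is thus constant or equal to $-\log\int\rme^{\psi(x_{-i})-c}\rmd\pi_{-i}$ for some $\psi$. Its oscillation is therefore at most $2\|c\|_\infty$ and its Lipschitz constant at most $\Lip(c)$. Since the densities integrate to one,
\begin{equation}\label{eq:apriori}
1/B\leq\rho_n,\rho_\star\leq B,\qquad\Lip(\rho_n)\leq B\Lip(c).
\end{equation}
Let $\|\cdot\|_2$ be the norm of $\mathrm{L}^2(\pi)$ and $\mathcal H$ the subspace of sums $h=\sum_ih^{(i)}(x_i)$. We centre all terms but the first, so that they are orthogonal in $\mathrm{L}^2(\pi)$. The next statement is essentially due to \citet{carlier}; we include a short proof.

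\begin{proposition}\label{prop:conv}
For any $n\in\nset$, $\|\rho_n-\rho_\star\|_2\leq B\rme^{-n/B}$.
\end{proposition}

\begin{proof}
For probability densities $\rho,\rho'$ with values in $[1/B,B]$, the Kullback--Leibler divergence, $\|\rho-\rho'\|_2^2$ and $\|\log(\rho/\rho')\|_2^2$ are comparable within a factor $B$. Let $H_n=\KL{\Pbb^\star}{\Pbb^n}$. As $\rho_l/\rho_{l-1}$ depends only on $x_{i(l)}$, we have $H_{l-1}-H_l=\KL{\Pbb^l}{\Pbb^{l-1}}$. With $h=\log(\rho_n/\rho_\star)\in\mathcal H$,
\[
H_n\leq\int h\,\rmd(\Pbb^n-\Pbb^\star)=\sum_{l=n+1}^{n+m}\int h^{(i(l))}(\rho_n-\rho_l)\,\rmd\pi\leq BH_n^{1/2}(H_n-H_{n+m})^{1/2}.
\]
Hence $H_{n+m}\leq(1-1/B)H_n$, and $H_0\leq B$.
\end{proof}

\begin{proposition}\label{prop:product}
Define $\Pi_nh=h-\int h\rho_n\rmd\pi_{-i(n)}$ on $\mathcal H$. For $0\leq l\leq n$,
\[
\|\Pi_n\cdots\Pi_{l+1}h\|_2\leq B\exp[B\rme^{-l/B}-(n-l)/B]\,\|h\|_2.
\]
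\end{proposition}

\begin{proof}
By \eqref{eq:apriori} we may work with the norm $\|\cdot\|_\star$ of $\mathrm{L}^2(\Pbb^\star)$. Define $\Pi_n^\star$ like $\Pi_n$, with $\rho_\star$ in place of $\rho_n$. It is the orthogonal projection onto the complement of the functions of $x_{i(n)}$. Let $h_j=\Pi^\star_{l+j}\cdots\Pi^\star_{l+1}h$ and $\Delta^2=\|h\|_\star^2-\|h_m\|_\star^2=\sum_{j=1}^m\|h_j-h_{j-1}\|_\star^2$. Then
\[
\|h\|_\star^2=\sum_{j=1}^m\langle h-h_j,h^{(i(l+j))}\rangle_\star\leq B\Delta\|h\|_\star .
\]
So a product of $m$ consecutive $\Pi_j^\star$ has norm at most $\varrho=1-1/B$, and we may assume $\varrho\geq1/2$.

By \eqref{eq:fit}, $\Pi_j-\Pi_j^\star$ annihilates $h^{(i(j))}$. The rest of $h$ does not depend on $x_{i(j)}$, so the Cauchy--Schwarz inequality and Proposition~\ref{prop:conv} bound the norm $\epsilon_j$ of $\Pi_j-\Pi_j^\star$ by $B\|\rho_j-\rho_\star\|_2\leq B\rme^{-j/B}$. Each $\Pi_j$ has norm at most $1+\epsilon_j$, and a product of $m$ consecutive ones has norm at most $\varrho+\prod(1+\epsilon_j)-1\leq\varrho\exp[2\sum\epsilon_j]$. Multiplying these bounds gives the result.
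\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:bridge}]
Let $W=\sum_i\Wone(\pi_i,\hat\pi_i)$. We apply the above to the marginals $(1-t)\pi_i+t\hat\pi_i$, $t\in[0,1]$, omit $t$ from the notation and denote derivatives in $t$ by a dot. Integration of a Lipschitz function $F$ against $\dot\pi$ or $\dot\pi_{-i}$ gives at most $\Lip(F)W$ in absolute value. By induction on $n$, $t\mapsto\rho_n$ is continuously differentiable for the uniform norm. Put $h_n=\dot\rho_n/\rho_n\in\mathcal H$. Since $h_n-h_{n-1}$ depends only on $x_{i(n)}$, differentiating \eqref{eq:fit} gives
\[
\textstyle h_n=\Pi_nh_{n-1}-\int\rho_n\rmd\dot\pi_{-i(n)},\qquad h_0=-\int\rho_0\rmd\dot\pi .
\]
By \eqref{eq:apriori} and Proposition~\ref{prop:product}, splitting the sum at $l=B\log B$,
\[
\|h_n\|_2\leq B\Lip(c)W\sum_{l=0}^n\exp[B\rme^{-l/B}-(n-l)/B]\leq B(1+\rme^{B-n/B})\Lip(c)W.
\]
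If $\Lip(F)\leq1$ and $\|F\|_\infty\leq\diam$, the derivative of $\int F\rho_n\rmd\pi$ is bounded by $B\diam\|h_n\|_2+\Lip(F\rho_n)W$. Integrating in $t$ and taking the supremum over $F$ proves the theorem. The corollary follows from Proposition~\ref{prop:conv} by letting $n\to\infty$.
\end{proof}

\subsection{An unstable three-way table}\label{sec:table}

Until Section~\ref{sec:embed} we take $m=3$. We construct a finite set $\msv$ of \emph{vertices}, each with a \emph{colour} in $\{1,2,3\}$ and a mass $\pi(p)$. The vertices of colour $i$ will be the atoms of $\pi_i$. A \emph{cell} $\omega$ is a set of three vertices of different colours. For $u:\msv\to\rset$ we write $u(\omega)=\sum_{p\in\omega}u(p)$. Given weights $G(\omega)>0$ and an initial potential $u_0$, IPFP reads
\[
\Pbb^n(\omega)=G(\omega)\rme^{u_n(\omega)},\qquad u_n(p)=u_{n-1}(p)+\log\frac{\pi(p)}{\Pbb^{n-1}(p)}\quad\text{if $p$ has colour $i(n)$},
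\]
where $\Pbb^n(p)=\sum_{\omega\ni p}\Pbb^n(\omega)$ and the other potentials are unchanged. We do not normalise $\Pbb^0$, as this has no effect on $\Pbb^n$ for $n\geq1$.

The construction depends on an integer $k$, always assumed large enough. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ and are uniform in everything else.

\paragraph{Gates.} We start with three \emph{ground} vertices $o_i$ and three \emph{clock} vertices $t_i$, where $i$ is the colour. We then add \emph{gates} one at a time. A gate $q$ is a vertex that \emph{owns} one or two cells $\omega=\{q,p,p'\}$, where $p,p'$ are earlier vertices, and each such cell has an offset $\beta_\omega$. Given $U:\msv\to\rset$, the \emph{target} of $q$ is $\min_\omega\{\beta_\omega-U(p)-U(p')\}$, where $U$ is read as $0$ on the ground. We use three kinds of gates:
\begin{itemize}
\item an inverter has target $\beta-U(p)$; its cell is completed by a ground vertex;
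\item a minimum gate has target $\min\{-U(p),-U(p')\}$; it owns two cells, each completed by a ground vertex;
\item a sum gate has target $-U(p)-U(p')$; its cell has no ground vertex.
\end{itemize}
Two inverters in series copy a value to a new vertex of any prescribed colour. Each input of a minimum or sum gate is such a copy, made for that gate only. In this way a sum, difference, minimum, maximum or addition of a constant takes a bounded number of gates.

\paragraph{The circuit.} Let $f(s)$ be $\max\{\min\{4s+2,-12s\},4s-2\}$ truncated to $[-2,2]$. Then $f^{-1}([-1.2,1.2])$ is the union of
\[
J_-=[-0.8,-0.2],\qquad J_0=[-0.1,0.1],\qquad J_+=[0.2,0.8],
\]
and $f$ maps these intervals affinely onto $[-1.2,1.2]$, with slopes $4,-12,4$. On each of them, the two arguments of every minimum or maximum in the definition of $f$, including the truncation, differ by at least $0.4$.

The first part of the circuit, the \emph{cascade}, computes $s_{j+1}=f(s_j)$ for $0\leq j<k$ from $s_0=U(t_1)$. The second part, the \emph{readout}, computes
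\begin{equation}\label{eq:Z}
Z_\alpha=\min\Big\{-100|s_k-\sigma_\alpha|,\ 200\min_{j<k}|s_j|-40\Big\},\qquad(\sigma_1,\dots,\sigma_4)=(-0.6,-0.2,0.2,0.6).
\end{equation}
The values $Z_1,Z_3,Z_4$ are held by inverters $z_1,z_3,z_4$ of colours $3,3,2$. The value $Z_2$ is held by two identical inverters $z_2^+,z_2^-$ of colour $3$ with the same input. The total number $N$ of gates satisfies $k\leq N=O(k)$, and each vertex other than the ground is an input of boundedly many gates.

We assign a \emph{level} $j(p)$ to these vertices. The ground and the clock have level $0$. In order of creation, the cascade gates have levels $1,2,\dots$, all at most $N$, and the readout gates have levels $3N+1,3N+2,\dots$, all at most $4N$. The only gates sharing a level are $z_2^\pm$. Finally we add the \emph{register}, which consists of six vertices $a_i^\pm$, where $i$ is the colour. The \emph{flip} $p\mapsto p^*$ exchanges the superscripts $+$ and $-$ and fixes all other vertices.

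\paragraph{Masses and weights.} Set
\[
\lambda=100,\quad\delta=\lambda^{-5N},\quad A=10^6N,\quad\tau=A/\delta,\quad C_0=10^5,\quad T=3\lceil(C_0+2)\tau\rceil .
\]
Note that $\rme^{-A/1000}\leq\delta^{20}$ and $T\delta^2=o(1)$. Suppose that $|s_0|\leq C_0+3$ and that each gate is within $2/A$ of its target. Let $s_j$ be the value actually held at the output of stage $j$, and define $Z_\alpha$ from these values by \eqref{eq:Z}. Each stage has bounded size, and the error in computing $\min_j|s_j|$ is at most $2N/A$. Hence
\begin{equation}\label{eq:approx}
s_{j+1}=f(s_j)+o(1),\qquad|U(z_\alpha)-Z_\alpha|\leq10^{-3},
\end{equation}
where $z_2$ stands for $z_2^\pm$. Moreover all values and offsets are bounded by an absolute constant $C_1\geq C_0+3$. Put $L=(3C_1+3)A$. The masses are
\[
\pi(t_1)=\delta^2\rme^\delta,\quad\pi(t_2)=\pi(t_3)=\delta^2,\quad\pi(q)=\delta^4\lambda^{-4j(q)}\ \text{for a gate }q,\quad\pi(a_i^\pm)=\rme^{-L},
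\]
and $o_i$ takes the remaining mass of colour $i$. Every gate has mass at least $\delta^8$. The following cells are called \emph{listed}; here $(\beta_1,\dots,\beta_4)=(-1,-2,-2,0)$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & cell $\omega$ & weight $G(\omega)$\\
\midrule
circuit cells & $\{o_1,o_2,o_3\}$ & $1$\\
 & $\{t_1,t_2,t_3\}$ & $\delta^2$\\
 & owned by a gate $q$ & $\pi(q)\rme^{-A\beta_\omega}$\\
register cells & $\{a_1^\pm,a_2^\pm,a_3^\pm\}$ & $\rme^{-L}$\\
wall 1 & $\{o_1,a_2^\pm,z_1\}$ & $\rme^{-L-A\beta_1}$\\
wall 2 & $\{a_1^\pm,a_2^\mp,z_2^\pm\}$ & $\rme^{-L-A\beta_2}$\\
wall 3 & $\{a_1^\pm,o_2,z_3\}$ & $\rme^{-L-A\beta_3}$\\
wall 4 & $\{o_1,z_4,a_3^\pm\}$ & $\rme^{-L-A\beta_4}$\\
\bottomrule
\end{tabular}
\end{center}
Each of the last five lines gives two cells, one with the upper signs and one with the lower signs. We call $G$ \emph{admissible} if it is flip-invariant, takes these values on listed cells, and satisfies $0<G\leq\rme^{-2L}$ on all others. Cells other than circuit cells are called \emph{minor}. If $u\leq C_1A$ on the vertices of $\omega$, then
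\begin{equation}\label{eq:minor}
G(\omega)\rme^{u(\omega)}\leq\rme^{-A}\ \text{ if $\omega$ is minor},\qquad G(\omega)\rme^{u(\omega)}\leq\rme^{-L-A}\ \text{ if $\omega$ is unlisted}.
\end{equation}
There are only $O(N^3)$ cells.

\paragraph{Initial condition and perturbation.} Let $u_0(t_1)=-C_0A$, $u_0(t_2)=C_0A$, and $u_0=0$ on $t_3$, the ground and the register. On the gates, let $u_0$ minimise $\sum_\omega G(\omega)\rme^{u(\omega)}-\sum_q\pi(q)u(q)$. This function is strictly convex and coercive, because each gate forms a cell of positive weight with two ground vertices. So $u_0$ is well defined and flip-invariant, and $\Pbb^0(q)=\pi(q)$ for every gate. All the $u_n$ are then flip-invariant. The perturbed masses are
\[
\hat\pi(a_1^\pm)=(1\pm\eta/2)\rme^{-L},\qquad\eta=1.3^{-2^k},
\]
with $\hat\pi=\pi$ elsewhere. The perturbed run starts from $\hat u_0=u_0+\log(\hat\pi/\pi)$, which corresponds to keeping the cost fixed.

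\begin{theorem}\label{thm:table}
For $k$ large enough and any admissible $G$, we have $\|u_0\|_\infty\leq C_1A$, and there exist $1\leq n\leq T$ and a cell $\omega$ such that $|\log(\hat\Pbb^n(\omega)/\Pbb^n(\omega))|>\delta^2$.
\end{theorem}

The next two sections prove this theorem.

\subsection{Dynamics of the circuit}\label{sec:circuit}

We study the unperturbed run. Set $u_n=u_0$ for $n<0$, $U_n=u_n/A$ and $w_n=u_n-u_{n-3}$, so that $w_n(p)$ is the most recent increment at $p$. Let $T'\leq T$ be the largest integer such that $|U_n(a_i^\pm)|\leq10$ for all $i$ and all $n\leq T'$. We will see in Section~\ref{sec:register} that $T'=T$. For $\Lambda\in\{\lambda,\lambda^2\}$ let $\|w\|_\Lambda=\max_p\Lambda^{-j(p)}|w(p)|$, the maximum being over the vertices outside the register.

Since the masses decrease quickly with the level, a gate follows its inputs and hardly disturbs them.

\begin{proposition}\label{prop:follow}
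The following hold for $0\leq n\leq T'$.
\begin{enumerate}
\item[(a)] Each update so far has changed $u(t_1)$ by $\delta+O(\delta^2)$, $u(t_2)$ by $-\delta+O(\delta^2)$, and the other potentials of level $0$ by $O(\delta^2)$.
\item[(b)] $\|w_n\|_\lambda\leq2\delta$. In particular $|w_n(p)|\leq2\lambda^{-N}$ outside the register.
\item[(c)] For $U_n$, every gate is within $2/A$ of its target. In particular \eqref{eq:approx} holds and $\|U_n\|_\infty\leq C_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
A cell owned by $q$ has mass $\pi(q)\exp[A(U_n(\omega)-\beta_\omega)]$, and (a) gives $u_n=o(1)$ on the ground. Since $\log4<2$, statement (c) holds at $q$ as soon as the cells owned by $q$ have total mass in $[\pi(q)/2,2\pi(q)]$.

For $n=0$ we proceed by increasing level. As $\Pbb^0(q)=\pi(q)$, the value $U_0(q)$ does not exceed its target. So \eqref{eq:minor} applies to the minor cells through $q$ that contain no gate of higher level. The cells that contain such a gate have total mass at most $\pi(q)/100$. The remaining cells through $q$ are owned by $q$, which proves (c).

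Now let $n\geq1$ and assume the statements at all earlier times. At those times the minor cells have total mass $O(\delta^{20})$ by \eqref{eq:minor}. The mass of a gate $q$ is fitted exactly at time $0$ and at every third step. By (b), the circuit cells through $q$ therefore have total mass $(1+o(1))\pi(q)$.

It follows that all cells other than the ground cell and the clock cell have total mass $O(\delta^4)$. After a step of colour $i$, these two cells thus have masses $1+O(\delta^2)$ and $\pi(t_i)(1+O(\delta^2))$. This is also true at time $0$ with $i=3$. Comparing consecutive steps gives (a).

Let $q$ be a gate of colour $i(n)$ and level $j$. Let $\Ebb_q$ denote the average over the circuit cells through $q$, with weights proportional to $\Pbb^{n-3}$. Since $\Pbb^{n-3}(q)=\pi(q)$,
\begin{equation}\label{eq:increment}
w_n(q)=-\log\frac{\Pbb^{n-1}(q)}{\Pbb^{n-3}(q)}=-\log\Ebb_q\exp\Big[\sum_{p\in\omega\setminus\{q\}}w_{n-1}(p)\Big]+O(\delta^{12}).
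\end{equation}
Each of these cells is owned either by $q$ or by a gate of level $j+l$, $l\geq1$, and the latter case has probability at most $4\lambda^{-4l}$. Hence, for any $w$ and $\Lambda\in\{\lambda,\lambda^2\}$,
\begin{equation}\label{eq:weighted}
\Ebb_q\sum_{p\in\omega\setminus\{q\}}|w(p)|\leq\Big(2\Lambda^{-1}+8\sum_{l\geq1}(\Lambda\lambda^{-4})^l\Big)\Lambda^j\|w\|_\Lambda\leq\Lambda^j\|w\|_\Lambda/40 .
\end{equation}
For a random variable with $|\xi|\leq1$ we have $|\log\Ebb\,\rme^\xi|\leq2\Ebb|\xi|$. So $|w_n(q)|\leq\lambda^j\delta/10+O(\delta^{12})$, which proves (b). Consequently the circuit cells through any gate $q$ still have mass $(1+o(1))\pi(q)$ at time $n$. Those owned by higher gates account for at most $\pi(q)/100$, and (c) follows.
\end{proof}

A \emph{window} is a maximal interval of times in $[0,T']$ on which $|s_k|\leq1$. By \eqref{eq:approx} and backward induction on $j$, each $s_j$ with $j<k$ then lies in $J_-\cup J_0\cup J_+$. It moves by $o(1)$ per step, so it stays in the same interval throughout the window. The window is \emph{good} if none of these intervals is $J_0$. The errors in \eqref{eq:approx} are amplified along the cascade, so monotonicity of $s_k$ requires a separate argument.

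\begin{lemma}\label{lem:monotone}
On a good window, $s_k$ is non-decreasing after the first $30N$ steps. During those steps it moves by $o(1)$.
\end{lemma}

\begin{proof}
The second claim follows from Proposition~\ref{prop:follow}(b). Throughout the window, the target of each cascade gate is attained by the same cell, which we call active. If the gate owns a second cell, that cell loses by at least $0.4-o(1)$ and has mass at most $\rme^{-A/4}$.

Let $g(t_1)=1$, $g(t_2)=-1$, and $g=0$ on the other vertices of level $0$ and on the readout. Define $g$ on the cascade recursively by requiring $g(\omega)=0$ for active cells. Then $|g(p)|\leq2^{j(p)}$. By the chain rule, $g=4^k$ at the gate holding $s_k$. Put $\tilde w_n=w_n-\delta g$. If a cascade gate $q$ is updated at step $n$, and $n-3,\dots,n$ belong to the window, then \eqref{eq:increment} becomes
\[
\tilde w_n(q)=-\log\Ebb_q\exp\Big[\delta g(\omega)+\sum_{p\in\omega\setminus\{q\}}\tilde w_{n-1}(p)\Big]+O(\delta^{12}).
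\]
We have $g(\omega)=0$ unless $\omega$ is inactive or owned by a readout gate, which has probability $O(\lambda^{-8N})$. By \eqref{eq:weighted},
\[
\lambda^{-2j(q)}|\tilde w_n(q)|\leq\|\tilde w_{n-1}\|_{\lambda^2}/20+\delta\lambda^{-3N}.
\]
By Proposition~\ref{prop:follow}(a,b), vertices outside the cascade contribute at most $2\delta\lambda^{-3N}$ to this norm. Therefore
\[
\|\tilde w_{n+3}\|_{\lambda^2}\leq\max\{\|\tilde w_n\|_{\lambda^2}/10,\ 2\delta\lambda^{-3N}\}.
\]
The norm is initially at most $3\delta$, so after $30N$ steps it is at most $2\delta\lambda^{-3N}$. From then on the increments at the gate holding $s_k$ are at least $4^k\delta-2\delta\lambda^{-N}>0$.
\end{proof}

A \emph{phase of type $\alpha$} is a maximal interval of times in a good window on which $|s_k-\sigma_\alpha|\leq0.1$. It is \emph{complete} if it is not cut short by $T'$.

\begin{proposition}\label{prop:phases}
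The phases occur in the order $1,2,3,4,1,2,\dots$, all between sweeps $(C_0-0.9)\tau$ and $(C_0+0.9)\tau$. We have $Z_\alpha\leq0$ always, $Z_\alpha\leq-10$ outside the phases of type $\alpha$, and $Z_\alpha=o(1)$ at some time of each complete phase of type $\alpha$. If $T'=T$, there are at least $2^k$ complete cycles of four phases.
\end{proposition}

\begin{proof}
After $l$ sweeps, $s_0=-C_0+l/\tau+o(1)$, and $|s_0|\leq0.8$ on a window. This locates the phases. A window begins with $s_k=\pm1+o(1)$. By Lemma~\ref{lem:monotone}, a good window thus contains either no phase or the four phases once each and in order, unless it is cut short by $T'$. The claims about $Z_\alpha$ follow from \eqref{eq:Z}, whose second term is non-negative on good windows and at most $-20$ on the others.

Let $T'=T$. We claim that for every word of $j\leq k$ signs there is a time interval on which $s_0,\dots,s_{j-1}$ stay in the corresponding intervals $J_\pm$, while $s_j$ goes from below $-1$ to above $1$. For $j=0$ take $[0,T]$. Given such an interval and a further sign, there is a subinterval on which $s_j$ stays in $J_\pm$ and goes from within $o(1)$ of its left end to within $o(1)$ of its right end. There $s_{j+1}$ goes from $-1.2+o(1)$ to $1.2+o(1)$, which proves the claim. For $j=k$, distinct words give distinct good windows, each containing four phases.
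\end{proof}

We enlarge each phase by between one and three sweeps at each end, so that it consists of whole sweeps. The phases remain disjoint, because $s_k$ moves by at least $0.2$ between consecutive ones.

\subsection{Amplification in the register}\label{sec:register}

Let $X_n=(u_n(a_i^+))_{i=1}^3$. Let $\bar X_n$ be obtained from $X_n$ by changing coordinate $i(n+1)$, which is about to be overwritten, so that the coordinates sum to zero. Fitting the mass of $a_i^+$ at step $n$, where $i=i(n)$, gives
\begin{equation}\label{eq:even}
X_n=\bar X_{n-1}-\log(1+\kappa_n)e_i,\qquad\bar X_n=\bar X_{n-1}+\log(1+\kappa_n)(e_{i+1}-e_i).
\end{equation}
Here $\rme^{-L}\kappa_n$ is the mass of the wall cells and unlisted cells through $a_i^+$, computed with the potentials $\bar X_{n-1}$ on the register and $u_{n-1}$ elsewhere. Thus a wall acting on coordinate $i$ transfers potential to coordinate $i+1$ only. This asymmetry, caused by the cyclic order of the updates, is the source of the instability.

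Let $(\nu_1,\dots,\nu_4)=(e_2,e_1+e_2,e_1,e_3)$. When wall $\alpha$ meets $a_i^+$, its contribution to $\kappa_n$ is
\begin{equation}\label{eq:K}
K=\exp[\nu_\alpha\cdot\bar X_{n-1}-A\beta_\alpha+\zeta_\alpha],
\end{equation}
where $\zeta_\alpha$ is the sum of $u_{n-1}$ over the vertices of the wall cell outside the register. By Proposition~\ref{prop:follow}, up to time $T'$ we have $|\zeta_\alpha/A-Z_\alpha|\leq0.002$, and $\zeta_\alpha$ changes by at most $3\lambda^{-N}$ in three steps. Wall 2 acts at the first two steps of a sweep. The first step changes neither $\nu_2\cdot\bar X$ nor $\zeta_2$, so $K$ is the same at both. Each sweep of a phase of type $\alpha$ therefore has a single value of $K$ for wall $\alpha$, and we set $\theta=K/(1+K)$.

\begin{proposition}\label{prop:even}
We have $T'=T$. At every step $n\leq T$, we have $\kappa_n=K+O(\delta^{20})$ if the step lies in a phase whose wall meets $a^+_{i(n)}$, and $\kappa_n=O(\delta^{20})$ otherwise. In every phase $K\leq5\lambda^{-N}$, and the product of $1-\theta$ over its sweeps is at most $\rme^{-A/2}$.
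\end{proposition}

\begin{proof}
We show by induction on $n$ that, in addition, $|\bar X_n|\leq3A$ and $\kappa_n\leq1$. If this holds before step $n$, then $n-1\leq T'$, so Section~\ref{sec:circuit} applies to all quantities entering that step.

Outside the phases of type $\alpha$, the exponent in \eqref{eq:K} is at most $A(3+2-10+0.002)$. Together with \eqref{eq:minor} this gives the expression for $\kappa_n$. Up to errors $O(\delta^{20})$, whose sum over all steps is $o(1)$, $\bar X$ is therefore constant between phases, and a sweep in a phase of type $1,2,3,4$ moves it by $\log(1+K)$ times
\[
e_3-e_2,\qquad e_3-e_1,\qquad e_2-e_1,\qquad e_1-e_3,
\]
respectively. In each case $\nu_\alpha\cdot\bar X$ decreases by $\log(1+K)$. The next value of $K$ is thus at most $\exp[4\lambda^{-N}]K/(1+K)$. As $K\leq\delta^{20}$ at the start of a phase, $K\leq5\lambda^{-N}$ throughout it.

Suppose that $\nu_\alpha\cdot\bar X\geq A\beta_\alpha$ at the start of the phase. Whenever $\nu_\alpha\cdot\bar X\leq A(\beta_\alpha-0.01)$ we have $K\leq\delta^{20}$, so $\nu_\alpha\cdot\bar X$ stays above $A(\beta_\alpha-0.02)$. When $Z_\alpha=o(1)$, the bound $K\leq1$ forces $\nu_\alpha\cdot\bar X\leq A(\beta_\alpha+0.01)$. A complete phase therefore ends with $|\nu_\alpha\cdot\bar X/A-\beta_\alpha|\leq0.02$. Starting from $\bar X_0=0$, the vector $\bar X/A$ follows, within $0.1$, the closed polygon
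\[
(0,0,0)\to(0,-1,1)\to(-1,-1,2)\to(-2,0,2)\to(0,0,0).
\]
Indeed, errors do not accumulate: at the end of a phase of type 2, the second coordinate has the value set by the preceding phase and the third has just been set. Up to $o(1)$, the errors after phases of types $2,3,4,1$ are then at most $0.04$, $0.04$, $0.06$, $0.08$. This justifies the supposition at each phase and closes the induction. Finally, $\nu_\alpha\cdot\bar X$ decreases by at least $0.8A$ in each phase, so $\sum\log(1+K)\geq A/2$.
\end{proof}

The unperturbed register thus goes round a stable loop. We now show that the part of a perturbation which is odd under the flip grows along this loop.

\begin{proof}[Proof of Theorem~\ref{thm:table}]
The bound on $u_0$ is part of Proposition~\ref{prop:follow}. Assume for contradiction that $|\log(\hat\Pbb^n(\omega)/\Pbb^n(\omega))|\leq\delta^2$ for all cells and all $1\leq n\leq T$. Let $v_n(p)=\hat u_n(p)-\hat u_n(p^*)$, which vanishes except on the register and at $z_2^\pm$. Since $G$ and $\Pbb^n$ are flip-invariant, $v_n(\omega)=\log(\hat\Pbb^n(\omega)/\hat\Pbb^n(\omega^*))$ satisfies
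\begin{equation}\label{eq:small}
|v_n(\omega)|\leq2\delta^2 .
\end{equation}
For $p$ of colour $i(n)$, subtract the marginal constraints at $p$ and $p^*$. The mean value theorem gives
\begin{equation}\label{eq:odd}
\sum_{\omega\ni p}\Pbb^n(\omega)v_n(\omega)(1+O(\delta^2))=\hat\pi(p)-\hat\pi(p^*).
\end{equation}

\emph{The recursion.} Let $Y_n=(v_n(a_i^+))_{i=1}^3$, define $\bar Y_n$ like $\bar X_n$, and put $M_n=\max_{l\leq n}|\bar Y_l|$. Then $\bar Y_0=0$. For $n\geq1$ each coordinate of $Y_n$ is a coordinate of $\bar Y_n$ or $\bar Y_{n-1}$, so $|Y_n|\leq M_n$. A cell through $z_2^+$ which avoids the register has $v_n(\omega)=v_n(z_2^+)$, and the others are minor. So \eqref{eq:odd} and $v_0(z_2^+)=0$ give $v_n(z_2^\pm)=O(\delta^2M_n)$ for all $n\leq T$.

With $i=i(n)$, define $\ell_n$ by
\[
Y_n=\bar Y_{n-1}-\ell_ne_i,\qquad\text{so that}\qquad\bar Y_n=\bar Y_{n-1}+\ell_n(e_{i+1}-e_i).
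\]
Put $\theta_n=\theta$ if step $n$ lies in a phase whose wall meets $a_i^+$, and $\theta_n=0$ otherwise. By \eqref{eq:even} and Proposition~\ref{prop:even}, the register cell and that wall cell carry fractions $1-\theta_n$ and $\theta_n$ of $\Pbb^n(a_i^+)$, up to $O(\delta^{20})$. On the former $v_n(\omega)=-\ell_n$. On the latter $v_n(\omega)=D_n-\ell_n+O(\delta^2M_n)$, where, writing $y=\bar Y_{n-1}$,
\[
D_n=y_i\ \text{ for walls }1,3,4,\qquad D_n=y_i-y_{3-i}\ \text{ for wall }2 .
\]
The minus sign comes from the opposite superscripts in wall 2. Now \eqref{eq:odd} at $a_i^+$ reads
\begin{equation}\label{eq:ell}
\ell_n=\theta_nD_n-\eta\mathbf{1}_{\{i=1\}}+O(\delta^2M_n).
\end{equation}

\emph{The homogeneous part.} Consider the linear recursion on the plane $\{y_1+y_2+y_3=0\}$ obtained by keeping only the first term of \eqref{eq:ell}. It is the identity between phases. In a phase of type $1$, $3$ or $4$, each sweep transfers a fraction $\theta$ of coordinate $i$ to coordinate $i+1$, where $i=2,1,3$ respectively. By Proposition~\ref{prop:even}, the whole phase transfers a fraction $1-o(1)$.

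In a phase of type 2, a sweep adds $\theta(y_1-y_2)(-1,2-2\theta,-1+2\theta)$ to $y$. It multiplies $y_1-y_2$ by $(1-\theta)(1-2\theta)\in(0,1)$. As $\theta=o(1)$, the displacement of $y$ equals the decrease of $y_1-y_2$ times $\frac13(-1,2,-1)+o(1)$. The whole phase is thus within $o(1)$ of the map $y\mapsto y+\frac13(y_1-y_2)(-1,2,-1)$.

Up to $o(1)$ in operator norm, a cycle of four phases therefore acts as
\begin{equation}\label{eq:cycle}
y\ \mapsto\ y_1(1,0,-1)\ \mapsto\ y_1(\tfrac23,\tfrac23,-\tfrac43)\ \mapsto\ y_1(0,\tfrac43,-\tfrac43)\ \mapsto\ -\tfrac43y_1(1,-1,0).
\end{equation}
The same description shows that the evolution over any part of a phase has norm at most $3$. Over any part of a cycle it has norm at most $100$.

\emph{Growth.} Let $n_0$ be the start of the first phase, $n_j$ the end of the $j$-th cycle, and $S_j$ the absolute value of the first coordinate of $\bar Y_{n_j}$. Since $T\delta^2=o(1)$, \eqref{eq:ell} gives $\bar Y_n=\lceil n/3\rceil\eta(1,-1,0)+o(M_n)$ for $n\leq n_0$. Hence $S_0\geq(C_0-2)\tau\eta$, and the following holds for $j=0$:
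\[
S_j\geq1.3^jS_0,\qquad|\bar Y_{n_j}|\leq2S_j,\qquad M_{n_j}\leq300S_j .
\]
Assume it for some $j<2^k$. There are at most $2\tau$ sweeps between $n_j$ and $n_{j+1}$. By variation of constants, on this interval the second term of \eqref{eq:ell} contributes at most $200\tau\eta\leq0.003S_j$ to $\bar Y$, and the third contributes $o(M_{n_{j+1}})$. So
\[
M_{n_{j+1}}\leq\max\{300S_j,\ 201S_j+o(M_{n_{j+1}})\},
\]
which gives $M_{n_{j+1}}\leq300S_j$. By \eqref{eq:cycle}, $\bar Y_{n_{j+1}}$ is then within $S_j/100$ of $\pm\frac43S_j(1,-1,0)$. This proves the claim for $j+1$.

At $n=n_{2^k}$, the second coordinate of $\bar Y_n$ consequently has absolute value at least $1.3^{2^k}S_0\geq1$. Since $n$ ends a sweep, this coordinate is $v_n(a_2^+)=v_n(\{o_1,a_2^+,z_1\})$. This contradicts \eqref{eq:small}.
\end{proof}

\subsection{From tables to the quadratic cost}\label{sec:embed}

It remains to find an admissible weight which comes from inner products in low dimension.

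\begin{proposition}\label{prop:factor}
For any integer $r\geq1$ there exist maps $\phi,\psi$ from $\msv$ to a Euclidean space of dimension $O(r)$, with squared norms $O(k^{1+2/r})$, such that
\[
\textstyle G(\{p_1,p_2,p_3\})=\exp[-\sum_{i<j}\langle\phi(p_i),\psi(p_j)\rangle]
\]
is admissible, where $p_i$ has colour $i$.
\end{proposition}

\begin{proof}
Join two vertices outside the ground when they lie in a common listed cell. This graph has bounded degree, each edge lies in exactly one listed cell, and each triangle is a listed cell. In the circuit this holds because the inputs of minimum and sum gates are private copies. Around the register it is read from the table of weights.

For an edge $pq$ in the listed cell $\omega$, set $\gamma_0(p,q)=-\log G(\omega)-4L$ if $\omega$ has a ground vertex, and $\gamma_0(p,q)=-\frac13\log G(\omega)$ otherwise. As $|\log G|\leq L$ on listed cells, $|\gamma_0|\leq5L$. Set $\gamma_0(p,p)=0$.

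By greedy colouring, assign to each vertex $q$ one of boundedly many types $\chi(q)$, so that the neighbours of any vertex have distinct types. Let $p[\chi]$ be the neighbour of $p$ of type $\chi$, or $p$ itself if there is none. Choose points $y_p\in\rset^r$ at mutual distances at least $1$ with $\|y_p\|\leq|\msv|^{1/r}$. They exist by comparing volumes for a maximal $1$-separated subset of that ball. For distinct $p,q$ outside the ground let
\[
\gamma(p,q)=\gamma_0(p,p[\chi(q)])+17L\,\|y_{p[\chi(q)]}-y_q\|^2 .
\]
This equals $\gamma_0(p,q)$ on edges and is at least $12L$ on non-edges. Set $\gamma(p,q)=2L$ if exactly one of $p,q$ is a ground vertex, and $\gamma(p,q)=0$ if both are. Finally replace $\gamma(p,q)$ by its average with $\gamma(p^*,q^*)$, which preserves these properties.

The sum of $\gamma$ over the three pairs of a listed cell is the prescribed value of $-\log G$. Consider an unlisted cell. If it has two ground vertices, the sum is $4L$. If it has one, the remaining pair is a non-edge or an edge of a triangle, and the sum is at least $3L$. If it has none, it contains a non-edge, and the sum is at least $12L-10L=2L$. So the resulting weight is admissible.

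Split according to the type of $q$ and expand the square. This writes $\gamma$ as a sum of boundedly many inner products between a function of $p$ and a function of $q$. Each is in dimension at most $r$ and, after rescaling its two factors, has squared norms $O(L|\msv|^{2/r})=O(k^{1+2/r})$. Concatenating the factors gives $\phi$ and $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $G$ from Proposition~\ref{prop:factor} and the corresponding $u_0$. We define a point $x_p$ for each vertex, using one block of coordinates for each pair of colours $i<j$. In this block $x_p$ equals $\phi(p)$ if $p$ has colour $i$, $-\psi(p)/2$ if $p$ has colour $j$, and $0$ otherwise. Each colour also receives two coordinates which vanish on the other colours. The first takes values in $[0,1]$ separated by $1/|\msv|$. The second is chosen so that
\[
(m-1)\|x_p\|^2=\Gamma+\log\pi(p)-u_0(p),
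\]
with $\Gamma$ independent of $p$. As $\log\pi$ and $u_0$ are $O(k)$, this can be done with $\|x_p\|^2\leq Ck^{1+2/r}$, where $C\geq1$ depends only on $m$. The dimension is at most $d_0r$ for an absolute constant $d_0$.

Choose $k=\lfloor(C\eps)^{-r/(r+2)}\rfloor$. For $\eps\leq\eps_0$ it is large, uniformly in $r$, and $2b_1\eps^{-r/(r+2)}\leq k\leq1/\eps$ with $b_1=1/(4C)$. For $i\leq3$, let $\pi_i$ and $\hat\pi_i$ give masses $\pi(p)$ and $\hat\pi(p)$ to the points $\sqrt\eps x_p$ of colour $i$, which lie in the unit ball. For $i>3$, let $\pi_i=\hat\pi_i$ be the Dirac mass at $0$. We have
\[
\textstyle\sum_{i<j}\|x_i-x_j\|^2=(m-1)\sum_i\|x_i\|^2-2\sum_{i<j}\langle x_i,x_j\rangle .
\]
At the point corresponding to a cell $\omega$ it follows that $\rme^{-c}\prod_{p\in\omega}\pi(p)=\rme^{-3\Gamma}G(\omega)\rme^{u_0(\omega)}$, and likewise with $\hat\pi$ and $\hat u_0$. The steps fitting a Dirac mass do nothing, so the two IPFP sequences are those of Theorem~\ref{thm:table}, up to repetitions.

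On the one hand, $\Wone(\pi_1,\hat\pi_1)\leq\eta\leq\exp[-\rme^{k/2}]$. On the other hand, distinct cells are at distance at least $\sqrt\eps/|\msv|$. By Theorem~\ref{thm:table}, for some $n\leq mT$ and some $\omega$,
\[
\Wone(\Pbb^n,\hat\Pbb^n)\geq\frac{\sqrt\eps}{|\msv|}\,|\hat\Pbb^n(\omega)-\Pbb^n(\omega)|\geq\frac{\sqrt\eps\,\delta^2}{2|\msv|}\,\Pbb^n(\omega).
\]
By \eqref{eq:apriori}, $\Pbb^n(\omega)\geq\rme^{-3L}/B$. The quantities $L$, $\log B$, $\log(1/\delta)$, $\log T$ and $|\msv|$ are all at most a constant multiple of $1/\eps$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:birkhoff}]
We use the coordinates $u$, which differ from the log-potentials by a fixed translation. Each update is $1$-Lipschitz, for the oscillation seminorm, in each of the other potentials. So a perturbed and an unperturbed sweep from the same point end at $d_H$-distance $O(\eta)$. Also $d_H(u_0,\hat u_0)=O(\eta)$. Non-expansiveness for $d'$ then gives $d_H(u_n,\hat u_n)=O(T\Lambda\eta)$ for all $n\leq T$. For $n\geq1$, $\Pbb^n$ and $\hat\Pbb^n$ are probability measures, so $|\log(\hat\Pbb^n(\omega)/\Pbb^n(\omega))|\leq d_H(u_n,\hat u_n)$. Theorem~\ref{thm:table} yields $\Lambda\geq\rme^{-O(k)}1.3^{2^k}\geq\exp[\rme^{k/2}]$.
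\end{proof}

\end{document}
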